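# Contrastive Learning Averages a Lightly Weighted Prior over the Augmentation Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** When augmentations fail to connect the images of a class, contrastive learning (CL) can be given prior knowledge through a kernel. Such priors are usually inaccurate, so it matters what the encoder makes of them. We determine this for Kernel Decoupled Uniformity and for InfoNCE when the prior has a small weight $\epsilon$, the augmentation graph splits into small pieces, and the embedding dimension is large. The first loss also needs a large batch. In this regime all near-minimizers have approximately the same Gram kernel: the positive part of a prior kernel minus the augmentation Laplacian. Suppose further that the graph consists of islands that mix in time $\ll1/\epsilon$ and leak at rate $\ll\epsilon$. Then, up to a small error, linear probes of norm $O(\epsilon^{-1/2})$ compute the island averages of statistics of the prior, and nothing else. The prior need not be accurate, and no class need be connected. In a model where priors are drawn independently within each island, CL asymptotically attains the Bayes error of an oracle that knows the model and the islands.

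## 1 Introduction

Contrastive learning trains an encoder to give similar embeddings to augmented views of one image and dissimilar embeddings to different images. Its main guarantees are phrased through the augmentation graph, and require each class to consist of a few well-connected pieces (HaoChen et al., 2021; Wang et al., 2022).

This requirement is fragile. A few random bits shared between views shatter the graph and reduce standard methods to chance accuracy (Chen et al., 2021). When different images have disjoint views, the contrastive loss alone cannot guarantee a useful representation (Saunshi et al., 2022).

Dufumier et al. (2023) proposed to repair the graph with a kernel built from a generative model or from weak attributes. On CIFAR-10 with 20 shared bits, they report accuracies of 10% for SimCLR, 43% for a VAE, and 69% for CL with that VAE as its prior. Their theory does not explain why the combination beats both ingredients. It assumes that the encoder is aligned, and that augmentation edges and kernel edges together connect each class. The second condition can hold even for a prior that is independent of the label.

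We describe the minimizers themselves. The mechanism we find is averaging. A lightly weighted prior can only reward features that the augmentations almost preserve, so the encoder keeps the average of the prior over each piece of the graph. Errors that cancel within a piece disappear. Our contributions are as follows.

1. For small prior weight, a fragmented graph, and large dimension and batch, we give the Gram kernel of every near-minimizer of the minibatch loss in closed form (Theorem 1). The error bound is uniform over datasets, augmentations and bounded kernels.
2. When the prior weight also lies between the leak rate and the mixing rate of the islands, we characterize what norm-bounded linear probes can and cannot compute (Theorem 2).
3. In an island model with conditionally independent priors, we prove that the resulting classification error is asymptotically optimal among all methods that use few labels (Theorem 3).
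4. We give an instance of this model in which the unmodified kernel estimator, in its large-batch limit, merely reproduces the prior (Proposition 4).

## 2 Related Works

For quadratic and whitening objectives, optimal representations are leading eigenfunctions of the positive-pair operator (HaoChen et al., 2021; Johnson et al., 2023; Luthra et al., 2026). These descriptions do not single out the classes when the graph has far more components than the embedding has dimensions. Xue et al. (2023) study the related problem of feature suppression in linear models.

In the weakly supervised setting, Dufumier et al. (2021) and Tsai et al. (2022) use kernels on attributes to weight pairs, and Vock et al. (2026) describe the optimal geometry of weighted InfoNCE. The closest analysis of a *combined* graph is that of Cui et al. (2023), for the spectral loss. Their bounds for noisy labels show no gain over the better of the two ingredients. In our island model, the error can fall from nearly chance to nearly zero.

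Lee et al. (2021) and Tosh et al. (2021) learn from a second view under approximate conditional independence or redundancy. Theorems 1 and 2 assume neither, and allow the prior to be a function of the view. Wei et al. (2021) and Lang et al. (2024) show that expansion lets a student correct pseudo-labels. Our encoder receives only a kernel, and the components of the graph may have bounded size.

Several ideas are borrowed. Augmentation is interpreted as feature averaging by Dao et al. (2019) and as variance reduction by orbit averaging by Chen et al. (2020). Muandet et al. (2012) classify groups through their mean embeddings. Convexity of a contrastive loss in the Gram matrix is used by Behnia and Thrampoulidis (2024), and rank reduction by Gaussian projection by Briët et al. (2010).

## 3 CL with a Lightly Weighted Prior

**Problem setup.** Images $\bar x\sim p$ and views $x\sim\mathcal A(\cdot|\bar x)$ range over finite sets $\bar{\mathcal X}$ and $\mathcal X$, whose points have positive probability. No constant below depends on the sizes of these sets. We write $x^+$ for a second, conditionally independent view of the same image, and $x'$ for a view of an independent image.

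An encoder is any map $f:\mathcal X\to\mathbb S^{d-1}$. Its Gram kernel is $G_f(x,x')=\langle f(x),f(x')\rangle$.

We identify a kernel $A$ with the operator $Ah(x)=\mathbb E_{x'}A(x,x')h(x')$ on $L^2(\mathcal X)$. Operators carry the Hilbert–Schmidt inner product and norm, so $\|A\|^2=\mathbb EA(x,x')^2$. For symmetric $A$, the positive part $A_+$ is obtained by setting the negative eigenvalues to zero.

**Linear evaluation.** Each image has a label $Y\in\{1,\dots,k\}$. A linear probe predicts $\arg\max_y\{\langle w_y,f(x)\rangle+b_y\}$ from a random view.

**Integration of the prior.** The prior is a kernel $K(\bar x,\bar x')=\langle\phi(\bar x),\phi(\bar x')\rangle_{\mathcal H}$ with $\|\phi\|_{\mathcal H}\le1$. Draw $n\ge3$ independent images and $V\ge2$ views of each. Let $F_i$ be the mean embedding of the views of item $i$, and let $K_n$ be the kernel matrix of the batch. For $\lambda,t>0$ and $0<\epsilon\le1$, put
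$$H=(K_n+n\lambda I)^{-1}K_n,\qquad \hat\mu=F+\epsilon HF,$$
$$\mathcal L^{de}(f)=\mathbb E\log\frac1{n(n-1)}\sum_{i\ne j}e^{-t|\hat\mu_i-\hat\mu_j|^2}.\tag{1}$$

Dufumier et al. (2023) use $\hat\mu=HF$. Our version amounts to adding a diagonal term to their kernel matrix. Indeed, with kernel matrix $K_n+\frac{n\lambda}{1+\epsilon}I$ and ridge $\frac{\epsilon\lambda}{1+\epsilon}$, their smoother equals $(I+\epsilon H)/(1+\epsilon)$. Their loss at inverse temperature $(1+\epsilon)^2t$ is then exactly (1).

We also treat InfoNCE (van den Oord et al., 2018) with a kernel-weighted attraction term. With $n\ge1$ negatives $x_j$, which are views of independent images $\bar x_j$, set
$$\mathcal L^{nce}(f)=\mathbb E\log\Big(1+\sum_{j=1}^ne^{t(G_f(x,x_j)-G_f(x,x^+))}\Big)-\epsilon\,\mathbb E\big[K(\bar x,\bar x_1)G_f(x,x_1)\big].\tag{2}$$

For either loss, $\xi(f)=\mathcal L(f)-\min\mathcal L$ is the excess over the best encoder of dimension $d$. Constants $C,c>0$ depend only on $(t,\lambda,V)$ for (1), and only on $(t,n)$ for (2).

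### 3.1 The disconnected regime

**Definition 3.1** (Fragmentation). Let $\delta$ be the minimum, over all partitions of $\mathcal X$ into cells, of
$$\mathbb P(x,x^+\text{ lie in different cells})+\mathbb P(x,x'\text{ lie in the same cell}).$$

If every connected component of the augmentation graph has mass at most $1/N$, then $\delta\le1/N$. If views share $b$ uniform random bits, then $\delta\le2^{-b}$. Our bounds improve as $\delta$ decreases.

### 3.2 The extended graph that the loss sees

The augmentations enter through the Laplacian
$$\Delta h(x)=h(x)-\mathbb E[h(x^+)\mid x].$$
It satisfies $0\preceq\Delta\preceq I$ and $\langle h,\Delta h\rangle=\frac12\mathbb E(h(x)-h(x^+))^2$.

**Definition 3.2** (Prior kernel on views). Let $\Sigma=\mathbb E\,\phi\otimes\phi$, $\nu=1-1/V$ and $q=1/(n+e^t)$. Define $\Lambda,\kappa,\beta$ as follows.

| Loss | $\Lambda$ | $\kappa$ | $\beta$ |
|---|---|---|---|
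| (1) | $\Sigma+\lambda I$ | $2/\nu$ | $2t/\nu$ |
| (2) | $I$ | $1/(tnq)$ | $t(1-q)$ |

Set
$$\psi(x)=\Lambda^{-1/2}\big(\mathbb E[\phi(\bar x)\mid x]-\mathbb E\phi\big),\qquad W(x,x')=\langle\psi(x),\psi(x')\rangle .$$

The covariance of $\psi$ is at most $I$. Hence $0\preceq W\preceq I$. Also $W\mathbf 1=0$ and $\sup|W|\le C$.

**Theorem 1** (Closed form of the learned kernel). For either loss and every encoder $f$,
$$\Big\|\frac{\beta}{\kappa\epsilon}G_f-\Big(W-\frac{\Delta}{\kappa\epsilon}\Big)_+\Big\|^2\le C\zeta_0,\qquad \zeta_0=\frac{\xi(f)+\delta+1/d}{\epsilon^2}+\sqrt\epsilon+\frac1n .$$
For InfoNCE the term $1/n$ is omitted. Proof in Appendices A.1–A.4.

**Interpretation.** A feature $h$ earns $\langle h,Wh\rangle$ for agreeing with the prior, and pays $\langle h,\Delta h\rangle/(\kappa\epsilon)$ for varying between views. The encoder keeps the eigenfunctions with a positive balance. They use only $O(\epsilon)$ of its squared norm, and the rest is spread thinly over many directions.

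The prior affects this choice through terms of order $\epsilon^2$ in the loss. Even so, the batch size needed for a given relative accuracy does not depend on $\epsilon$. The term $1/d$ is unavoidable, since $\|G_f\|^2\ge1/d$ even when $W=0$.

### 3.3 A two-sided description of linear probes

**Definition 3.3** (Islands). Consider a partition of $\mathcal X$ into islands, and let $\Pi$ be conditional expectation given the island. The partition has *relaxation time* $\tau\ge1$ and *leak* $\alpha\ge0$ if, for all $h$,
$$\|h-\Pi h\|_{L^2}^2\le\tau\langle h,\Delta h\rangle,\qquad \langle\Pi h,\Delta\Pi h\rangle\le\alpha\|\Pi h\|_{L^2}^2 .$$

The connected components always qualify, with $\alpha=0$ and finite $\tau$. The partition need not be the one that attains $\delta$.

A *statistic of the prior* is a function $g(\bar x)=\langle g,\phi(\bar x)\rangle$ with $g\in\mathcal H$. We give it the norm $\|g\|_\Lambda=\|\Lambda^{1/2}g\|_{\mathcal H}$. Its *island average* is
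$$\bar g(x)=\mathbb E[g(\bar x)\mid\text{island of }x].$$

**Theorem 2** (Probes are island averages). Fix islands with parameters $(\tau,\alpha)$, either loss, and any encoder $f$. Put $\zeta=\zeta_0+\epsilon\tau+\alpha/\epsilon$. Then
$$\Big\|\frac\beta{\kappa\epsilon}G_f-\Pi W\Pi\Big\|^2\le C\zeta,$$
and the sets
$$\Big\{\langle w,f(\cdot)\rangle:\ |w|^2\le\frac\beta{\kappa\epsilon}\Big\}\qquad\text{and}\qquad\big\{\bar g-\mathbb Eg:\ \|g\|_\Lambda\le1\big\}$$
are within Hausdorff distance $C\zeta^{1/4}$ in $L^2(\mathcal X)$.

Consequently, let $s_1,\dots,s_k$ be functions from either set, with arbitrary intercepts added. There is a classifier built from the other set, with the same intercepts, whose error for every $\gamma>0$ is at most
$$\mathbb P\Big(s_Y(x)\le\max_{y\ne Y}s_y(x)+\gamma\Big)+\frac{Ck\sqrt\zeta}{\gamma^2}.\tag{3}$$
Proof in Appendix A.5.

**Interpretation.** For small $\zeta$, this replaces intra-class connectivity by a criterion that works in both directions. Probes of this norm separate the classes with a margin essentially when island averages of the prior do. The prior may be wrong on almost half of the images of each island. It may also encode shortcuts, provided that some of its statistics have averages that separate the classes.

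## 4 Applications

**Learning from weak attributes.** We use a model in which the best possible error is known.

- There are $N$ islands of $m$ images each, and $p$ is uniform.
- All islands carry the same augmentation scheme. It connects each island, and different islands have disjoint views.
- Island labels are independent, with probabilities $\pi_y>0$.
- Given the labels, each image in an island of class $y$ receives an independent prior $z\sim P_y$.
- The kernel is a fixed measurable kernel on the priors, bounded by $1$. Its RKHS plus the constants is dense in $L^2(P)$, where $P=\sum_y\pi_yP_y$.

The last condition holds for Gaussian kernels on Euclidean space and every $P$ (Steinwart and Christmann, 2008, Chapter 4). Let $e_m$ be the Bayes error for predicting the label of an island from its $m$ priors.

**Theorem 3** (Bayes optimality). Fix this model, the parameters $t,\lambda,V$, and $\eta>0$. For every sufficiently small $\epsilon$ there is an $M$ with the following property. If $n,d,N\ge M$, then with probability at least $1-\eta$, every encoder with $\xi(f)\le1/M$ for loss (1) has a linear probe with error at most $e_m+\eta$. The same holds for loss (2) with any fixed $n\ge1$.

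Conversely, consider any method that knows the model, the islands and all priors, as well as the labels of $L$ islands chosen without seeing labels. Its expected error is at least $e_m-L/N$. Proof in Appendix A.6.

The required dimension and the norm of the probe do not grow with $N$.

**Example.** Take two balanced classes $\pm1$, an attribute $z=\pm1$ that equals the label with probability $0.51$, and $K=zz'$. The attribute alone gives error 49%. The augmentations alone give 50% on unlabeled islands. Together they give error at most $e^{-m/5000}+\eta$, by Theorem 3 and Hoeffding's inequality.

**Can the prior be given full weight?** Not in general.

**Proposition 4** (A fully weighted prior is copied). In the example, let $m\ge2$ and suppose both attribute values occur. Let the augmentation return the image itself with probability $2/3$, and otherwise the next image of its island in cyclic order. Replace $\hat\mu$ in (1) by $HF$ and let $n\to\infty$. Then every minimizer of the limiting loss is $f(x)=z(x)w$ for a unit vector $w$. Proof in Appendix A.7.

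This encoder retains only the attribute, however large the islands are.

**Feature suppression.** Append $b$ independent uniform bits to any dataset, shared between views and ignored by the prior. Split each island according to these bits. This leaves $\tau$, $\alpha$ and all island averages unchanged, and gives $\delta\le2^{-b}$. So adding bits never weakens Theorem 2. It can even be done deliberately, to make $\delta$ small for an arbitrary augmentation graph.

The theorems also identify a useful window $\alpha\ll\epsilon\ll1/\tau$. If $\kappa\epsilon W\preceq\Delta$, the positive part in Theorem 1 vanishes. At the other extreme, Proposition 4 shows that the errors of the prior can return.

Dufumier et al. (2023) report accuracies of 10%, 67%, 59% and 50% as their ridge increases, for one of the two bandwidths they tested. This agreement is only qualitative, since their settings lie outside the range of our bounds.

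## 5 Conclusion

On a fragmented augmentation graph, a lightly weighted prior makes two contrastive losses solvable to leading order. Between the leak and mixing scales, the encoder averages the prior over islands, and this is optimal in the island model.

The results concern global near-minimizers and say nothing about training dynamics. They require $\xi$, $\delta$ and $1/d$ to be small compared with $\epsilon^2$, and the constants are not optimized. Describing the minimizers at a prior weight of order one remains open.

## A Proofs

To prove Theorem 1, we expand the loss around a reference point whose inner products between different items are uniformly small. Convexity then controls every encoder, including those far from this point.

We may assume that $\epsilon$ is below a small constant $\epsilon_0$, because otherwise the theorem holds after enlarging $C$. Put
$$B=\kappa\epsilon W,\qquad X^\star=(B-\Delta)_+,\qquad X=(B-\Delta-\epsilon^{3/2}I)_+,\qquad G^\circ=X/\beta .$$
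Let $\sigma=\epsilon^{5/4}+\epsilon/\sqrt n$ for loss (1), and $\sigma=\epsilon^{5/4}$ for loss (2). We write $O(s)$ for a quantity bounded by $Cs$ in absolute value, and $O_2(s)$ for a random variable with $L^2$ norm at most $Cs$.

### A.1 A maximum principle for the positive part

**Lemma 5.** We have $X\mathbf 1=0$, and:

1. $\|X\|\le\|X^\star\|\le C\epsilon$ and $\|X-X^\star\|\le C\epsilon^{5/4}$;
2. $\langle\Delta,X\rangle\le C\epsilon^2$ and $\|\Delta X\|\le C\epsilon^2$;
3. $\sup|X|\le C\sqrt\epsilon$.

*Proof.* Write $\theta=\epsilon^{3/2}$. Since $(B-\Delta)\mathbf 1=0$, we have $X\mathbf 1=0$.

Because $B-\Delta\preceq B$, the positive eigenvalues $\theta_j$ of $B-\Delta$ sum to at most $\operatorname{tr}B\le C\epsilon$. Moreover,
$$\|X-X^\star\|^2=\sum_j\min(\theta_j,\theta)^2\le C\theta\epsilon.$$
This proves the first claim.

By the definition of $X$,
$$X^2+\theta X+\Delta X=BX.\tag{4}$$
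Taking traces and norms gives the second claim.

For the third, let $x$ maximize $X(x,x)$. As $X$ is positive semidefinite, $X(x,x)=\sup|X|$. The kernel of $\Delta X$ at $(x,x)$ is therefore
$$X(x,x)-\mathbb E[X(x^+,x)\mid x]\ge0.$$
Evaluating (4) at $(x,x)$ gives
$$\theta X(x,x)\le\mathbb E_{x'}\big[B(x,x')X(x,x')-X(x,x')^2\big]\le\tfrac14\sup B^2\le C\epsilon^2.\qquad\square$$

Factor $G^\circ(x,x')=\langle h(x),h(x')\rangle$. Then $|h|^2\le C\sqrt\epsilon\le1/2$. Set $b=\sqrt{1-|h|^2}$, so that $u=(h,b)$ is a unit vector. The mean value theorem gives
$$|b(x)-b(x')|^2\le C\sqrt\epsilon\,|h(x)-h(x')|^2.$$
Hence $\chi=1-\langle u(x),u(x^+)\rangle=\frac12|u(x)-u(x^+)|^2$ satisfies
$$0\le\chi\le C\sqrt\epsilon,\qquad \mathbb E\chi=\langle\Delta,G^\circ\rangle+O(\epsilon^{5/2})\le C\epsilon^2,\qquad \chi=O_2(\epsilon^{5/4}).\tag{5}$$

Both losses depend on the encoder only through inner products of views in the batch. Define the *reference value* $\mathcal L^\circ$ by substituting $\langle u(x),u(x')\rangle$ for views of the same batch item, and $G^\circ(x,x')$ for views of different items. A superscript $\circ$ always denotes this substitution.

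### A.2 The reference value is nearly attained

We first record some facts about loss (1). Let $\Gamma_{ij}=\langle F_i,F_j\rangle$ and $D_{ij}=|\hat\mu_i-\hat\mu_j|^2$. With $\hat\Sigma=\frac1n\sum_i\phi_i\otimes\phi_i$,
$$H_{ij}=\tfrac1n\langle\phi_i,(\hat\Sigma+\lambda I)^{-1}\phi_j\rangle,\qquad |H_{ij}|\le\frac1{n\lambda}.\tag{6}$$
Thus $D_{ij}=v^\top\Gamma v$, where $v=e_i-e_j+r$ and $|r_l|\le2\epsilon/(n\lambda)$.

Take $\epsilon_0\le\lambda$. Then $D_{ij}$ is a linear combination of inner products of views, and its coefficients are dominated by deterministic numbers with sum at most $16$. Also, if all entries of a random symmetric matrix $E$ are $O_2(s)$, Minkowski's inequality gives
$$v^\top Ev=E_{ii}+E_{jj}-2E_{ij}+O_2(\epsilon s).\tag{7}$$

Write $\operatorname{avg}$ and $\operatorname{var}$ for the mean and variance over pairs $i\ne j$. Let
$$\ell(D)=\log\operatorname{avg}e^{-tD},\qquad w=e^{-tD}/\operatorname{avg}e^{-tD}.$$
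On arrays bounded by $16$ we have $c\le w\le C$, and the Hessian of $\ell$ is $t^2$ times the variance under the weights $w$. Therefore
$$c\operatorname{var}(D'-D)\le\ell(D')-\ell(D)+t\operatorname{avg}\big(w(D'-D)\big)\le C\operatorname{avg}(D'-D)^2.\tag{8}$$

**Lemma 6.** $\min\mathcal L\le\mathcal L^\circ+C(\delta+1/d)$.

*Proof.* Take a partition attaining $\delta$, and let $e(x)$ be the basis vector indexed by the cell of $x$. The map $f_1=(h,b\,e)$ has unit norm, and
$$\langle f_1(x),f_1(x')\rangle=G^\circ(x,x')+b(x)b(x')\,1\{\text{same cell}\}.$$
Each inner product in the batch differs from its reference value by at most $1$, and differs at all with probability at most $\delta$. Hence $\mathcal L(f_1)\le\mathcal L^\circ+C\delta$. For loss (1) this follows from (8). For loss (2) it follows because the integrand has bounded derivatives.

To reach dimension $d$, let $Z$ be a standard Gaussian matrix with $d$ rows, and put $f_Z=Zf_1/|Zf_1|$. Fix two views with $G_{f_1}(x,x')=s$. Then $G_{f_Z}(x,x')=J_3/\sqrt{J_1J_2}$, where
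$$J=d^{-1}\big(|Zf_1(x)|^2,\ |Zf_1(x')|^2,\ \langle Zf_1(x),Zf_1(x')\rangle\big).$$
We have $\mathbb EJ=(1,1,s)$ and $\mathbb E|J-\mathbb EJ|^2\le6/d$.

The first-order Taylor remainder of this ratio at $\mathbb EJ$ is $O(|J-\mathbb EJ|^2)$. This holds by smoothness within distance $1/2$ of $\mathbb EJ$, and elsewhere because the ratio is bounded by $1$. So $G_{f_Z}(x,x')-s$ has mean $O(1/d)$ and second moment $O(1/d)$.

Condition on the batch and apply (8), or Taylor's theorem for loss (2). This gives $\mathbb E_Z\mathcal L(f_Z)\le\mathcal L(f_1)+C/d$, and some realization of $Z$ achieves the bound. $\square$

### A.3 A lower bound for every encoder

Fix $f$. Write $G=G_f$, $\bar f=\mathbb Ef$ and $\rho=\|G-G^\circ\|$. Let $\tilde G$ be the Gram kernel of $f-\bar f$.

For any function $s$ of the image, $|\mathbb E[s(\bar x)f(x)]|^2\le\|s\|_{L^2}^2\|G\|$. Since $G^\circ\mathbf 1=0$, it follows that
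$$\big|\mathbb E\big[s(\bar x)(G-G^\circ)(x,x')\big]\big|\le\|s\|_{L^2}\,|\bar f|\,\|G\|^{1/2}.\tag{9}$$

**Lemma 7.** There are constants $c_1,c_2,c_3>0$ such that
$$\mathcal L(f)-\mathcal L^\circ\ge c_1\langle\Delta+X-B,\,G-G^\circ\rangle+c_2|\bar f|^2+c_3\|\tilde G-G^\circ\|^2-CR,$$
where
$$R=\sigma^2+\sigma\rho+\epsilon^2\rho^2+\sqrt\epsilon\,\langle\Delta,G\rangle+\epsilon|\bar f|\,\|G\|^{1/2}.$$

*Proof for loss (1).* Write $\Gamma_{ii}=1-a_i$, and $\Gamma_{ij}=Q_{ij}$ for $i\ne j$. Then $0\le a_i\le1$ and $\mathbb Ea_i=\nu\langle\Delta,G\rangle$. The variable $a_i^\circ$ is $\nu$ times an average of copies of $\chi$, so the bounds (5) apply to $a_i^\circ/\nu$.

Let $U$ map a function of one view to its mean over the $V$ views of an item. Then
$$U^*U=I-\nu\Delta\succeq I/V,$$
and $Q$ is the kernel of $UGU^*$. In particular $Q_{12}-Q^\circ_{12}=O_2(\rho)$. We apply the lower bound in (8) at $D^\circ$.

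*Step 1: the weights.* By Lemma 5 and (5), the entries of $\Gamma^\circ-I$ are both $O(\sqrt\epsilon)$ and $O_2(\epsilon)$. Also $|v|^2=2+O(\epsilon/n)$. Thus (7) gives
$$D^\circ_{ij}-2=-2Q_{ij}^\circ+O_2(\sigma),\qquad D^\circ_{ij}-2=O(\sqrt\epsilon).$$
It follows that $(D_{ij}^\circ-2)^2=O_2(\epsilon^{3/2})$, and so
$$e^{-t(D^\circ_{ij}-2)}=1+2tQ_{ij}^\circ+O_2(\sigma).$$
Because $G^\circ\mathbf 1=0$, the variables $Q_{ij}^\circ$ are centered and are uncorrelated for distinct unordered pairs. Hence $\operatorname{avg}Q^\circ=O_2(\epsilon/n)$. The weights at $D^\circ$ therefore satisfy
$$w_{ij}=1+2tQ^\circ_{ij}+O_2(\sigma),\qquad w_{ij}=1+O(\sqrt\epsilon).\tag{10}$$

*Step 2: the linear term.* Let $L_w$ be the Laplacian matrix with off-diagonal entries $-w_{ij}$ and zero row sums. Put $A=(I+\epsilon H)L_w(I+\epsilon H)$. By exchangeability of the items,
$$-t\,\mathbb E\operatorname{avg}\big(w(D-D^\circ)\big)=2t\,\mathbb E\Big[\frac{A_{11}}{n-1}(a_1-a_1^\circ)-A_{12}(Q_{12}-Q_{12}^\circ)\Big].\tag{11}$$

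By (6), all entries of $HL_w$ and $HL_wH$ are $O(1)$. Thus $A_{11}/(n-1)=1+O(\sqrt\epsilon)$. By (5), the first term in the bracket has expectation
$$\nu\langle\Delta,G-G^\circ\rangle+O\big(\epsilon^{5/2}+\sqrt\epsilon\langle\Delta,G\rangle\big).$$

For the second term, (6) and (10) give
$$(HL_w)_{12}=\sum_{l\ne2}w_{l2}(H_{12}-H_{1l})=nH_{12}-\sum_lH_{1l}+O_2(\epsilon).$$
The resolvent identity and $\mathbb E\|\hat\Sigma-\Sigma\|^2\le1/n$ show that
$$nH_{ij}=\langle\phi_i,\Lambda^{-1}\phi_j\rangle+O_2(n^{-1/2}).$$
The batch mean of $\phi$ is within $O_2(n^{-1/2})$ of $\mathbb E\phi$. Hence
$$(HL_w)_{12}=\langle\phi_1,\Lambda^{-1}(\phi_2-\mathbb E\phi)\rangle+O_2(\epsilon+n^{-1/2}).$$

Put $S_{12}=\langle\phi_1-\mathbb E\phi,\Lambda^{-1}(\phi_2-\mathbb E\phi)\rangle$ and $s_i=\langle\mathbb E\phi,\Lambda^{-1}(\phi_i-\mathbb E\phi)\rangle$. Together with (10), we obtain
$$-A_{12}=1+2tQ_{12}^\circ-2\epsilon S_{12}-\epsilon(s_1+s_2)+O_2(\sigma).$$
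Multiply by $Q_{12}-Q_{12}^\circ$ and take expectations term by term.

- The constant gives $|\bar f|^2$.
- The factor $Q_{12}^\circ$ gives $\langle(I-\nu\Delta)G^\circ(I-\nu\Delta),G-G^\circ\rangle$. By Lemma 5 this equals $\langle G^\circ,G-G^\circ\rangle+O(\epsilon^2\rho)$.
- The factor $S_{12}$ gives $\langle W,G-G^\circ\rangle$.
- The remaining terms give $O(\epsilon|\bar f|\|G\|^{1/2}+\sigma\rho)$, by (9) and Cauchy–Schwarz.

Since $\nu\Delta+2tG^\circ-2\epsilon W=\nu(\Delta+X-B)$, expression (11) equals
$$2t\nu\langle\Delta+X-B,G-G^\circ\rangle+2t|\bar f|^2+O(R).$$

*Step 3: the remainder.* The entries of $\Gamma-\Gamma^\circ$ have second moment at most $C(\rho^2+\langle\Delta,G\rangle+\epsilon^2)$. Let $\Xi$ be the kernel of $U(\tilde G-G^\circ)U^*$. By (7),
$$D_{ij}-D^\circ_{ij}=-2\Xi_{ij}+\omega_i+\omega_j+O_2(\sqrt R),$$
where $\omega_i$ depends only on item $i$.

The variable $\Xi_{ij}$ has conditional mean zero given either item. It is therefore orthogonal to every $\omega_l$, and to $\Xi$ at every other unordered pair. Using $n\ge3$ and $U^*U\succeq I/V$,
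$$\mathbb E\operatorname{var}(D-D^\circ)\ge2\Big(1-\binom n2^{-1}\Big)\mathbb E\Xi_{12}^2-CR\ge V^{-2}\|\tilde G-G^\circ\|^2-CR.$$
Combining this with (8) and Step 2 proves the lemma for loss (1).

*Proof for loss (2).* Put $a=1-G(x,x^+)$ and $v_j=a+G(x,x_j)$. Then $a\ge0$, $\mathbb Ea=\langle\Delta,G\rangle$ and $a^\circ=\chi$.

The first integrand in (2) is $\ell(v)=\log(1+e^{-t}\sum_je^{tv_j})$. Its Hessian is at least $cI$ on $[-1,3]^n$. Taylor expansion at $0$, with Lemma 5 and (5), gives
$$\frac{\partial_j\ell(v^\circ)}{tq}=1+tG^\circ(x,x_j)-tq\sum_lG^\circ(x,x_l)+O_2(\sigma).$$
This ratio is also $1+O(\sqrt\epsilon)$. We use the latter bound against $a-a^\circ$, and the displayed one against $(G-G^\circ)(x,x_j)$. The terms with $l\ne j$ have mean zero given $(x,x_j)$. Therefore
$$\mathbb E\,\nabla\ell(v^\circ)\cdot(v-v^\circ)=tnq\big(\langle\Delta+\beta G^\circ,G-G^\circ\rangle+|\bar f|^2\big)+O(R).$$

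By centering $K$ and applying (9), the prior term in (2) changes by $-\epsilon\langle W,G-G^\circ\rangle+O(R)$. Note that $\epsilon W=tnqB$.

Finally, the Taylor remainder has expectation at least
$$c\,\mathbb E(v_1-v_1^\circ)^2\ge c\|\tilde G-G^\circ\|^2.$$
The last inequality holds because $(\tilde G-G^\circ)(x,x_1)$ is orthogonal to functions of $(x,x^+)$ and to functions of $x_1$. $\square$

### A.4 Proof of Theorem 1

Let $X^-=\Delta+X^\star-B=(\Delta-B)_+$. Then $X^-\succeq0$ and $X^-G^\circ=0$. By Lemma 5,
$$\langle\Delta+X-B,G-G^\circ\rangle\ge\langle X^-,G\rangle-C\sigma\rho,$$
and $\langle X^-,G\rangle\ge0$.

Since $\|G\|\le\rho+C\epsilon$, the last two terms of $R$ satisfy
$$\sqrt\epsilon\langle\Delta,G\rangle\le\sqrt\epsilon\langle X^-,G\rangle+C\epsilon^{3/2}(\rho+\epsilon),$$
$$C\epsilon|\bar f|\,\|G\|^{1/2}\le\tfrac{c_2}2|\bar f|^2+C'\epsilon^2(\rho+\epsilon).$$
For small $\epsilon_0$, the total coefficient of $\langle X^-,G\rangle$ in Lemma 7 is positive. Dropping that term gives
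$$\mathcal L(f)-\mathcal L^\circ\ge\tfrac{c_2}2|\bar f|^2+c_3\|\tilde G-G^\circ\|^2-C(\sigma^2+\sigma\rho+\epsilon^2\rho^2).$$

Now $\rho\le\|\tilde G-G^\circ\|+3|\bar f|$. After decreasing $\epsilon_0$ once more, the right side is at least $c\rho^2-C\sigma^2$. Lemma 6 then yields
$$\rho^2\le C\big(\xi(f)+\delta+1/d+\sigma^2\big).$$
By Lemma 5, the same bound holds for $\|\beta G-X^\star\|^2$. Dividing by $(\kappa\epsilon)^2$ proves the theorem. $\square$

### A.5 Proof of Theorem 2

Put $\Delta'=\Delta/(\kappa\epsilon)$, $A=(W-\Delta')_+$ and $A_0=\Pi W\Pi$. The operator $A$ is the projection of $W-\Delta'$ onto the positive semidefinite cone, so
$$\langle W-\Delta'-A,\,A-A_0\rangle\ge0.$$
Since $\langle W-A_0,A_0\rangle=0$, this gives
$$\|A-A_0\|^2\le\langle W,A-\Pi A\Pi\rangle-\langle\Delta',A\rangle+\langle\Delta',A_0\rangle .$$

Let $r=\operatorname{tr}((I-\Pi)A)$. As $0\preceq A\preceq I$, we have $\|(I-\Pi)A\|^2\le r$. By Definition 3.3,
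$$\|A-A_0\|^2\le2\|W\|\sqrt r-\frac r{\kappa\epsilon\tau}+\frac{\alpha\operatorname{tr}W}{\kappa\epsilon}\le\kappa\epsilon\tau\|W\|^2+\frac{\alpha\operatorname{tr}W}{\kappa\epsilon}.$$
Together with Theorem 1, this proves the first claim.

Put $A_f=\frac\beta{\kappa\epsilon}G_f$, and note that $\bar g-\mathbb Eg=\Pi\langle\Lambda^{1/2}g,\psi(\cdot)\rangle$. By polar decomposition, the two sets are the images of the unit ball of $L^2(\mathcal X)$ under $A_f^{1/2}$ and $A_0^{1/2}$.

Let $s=\|A_f-A_0\|$. Then
$$A_f\preceq A_0+sI\preceq(A_0^{1/2}+\sqrt s\,I)^2,$$
and the same holds with the two operators exchanged. Operator monotonicity of the square root gives
$$\|A_f^{1/2}-A_0^{1/2}\|_{\rm op}\le\sqrt s\le C\zeta^{1/4}.$$
This bounds the Hausdorff distance.

For (3), replace each score by a nearest function from the other set, keeping its intercept. A margin larger than $\gamma$ can be lost only if some score moves by at least $\gamma/2$. By Chebyshev's inequality and a union bound, this has probability at most $Ck\sqrt\zeta/\gamma^2$. $\square$

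### A.6 Proof of Theorem 3

Let $l_y=\log(dP_y/dP)$, which takes values in $[-\infty,\log(1/\pi_y)]$. The Bayes rule for an island maximizes
$$S_y=\log\pi_y+\sum_{i=1}^ml_y(z_i),$$
and $S_Y$ is almost surely finite.

Each difference of finite scores has at most countably many atoms. We can therefore add arbitrarily small constants $b_y$ so that finite scores almost surely have no ties. The class then selected has posterior probability at least $e^{-2\max|b_y|}$ times the largest one. For a small enough choice, the true class wins strictly with probability at least $1-e_m-\eta/4$.

By density, for each $j$ there is a function in $\mathcal H+\mathbb R$ within $2^{-j}$ of $\max(l_y,-j)$ in $L^2(P)$. These functions converge to $l_y$ almost everywhere. Take $j$ large, absorb constants into the intercepts, and rescale. We obtain statistics $g_y$ with $\|g_y\|_{\mathcal H}\le(1+\lambda)^{-1/2}$, intercepts, and a number $\gamma>0$ with the following property: their island averages give the true class a margin larger than $\gamma$ with probability at least $1-e_m-\eta/2$.

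These choices depend only on the model, $\lambda$ and $\eta$, and $\|g_y\|_\Lambda\le1$ on every dataset. By Hoeffding's inequality, for large $N$, with probability at least $1-\eta$ the margin fails on at most a fraction $e_m+3\eta/4$ of the islands.

In this model $\alpha=0$ and $\delta\le1/N$, and $\tau$ does not depend on $N$. Choose $\epsilon$ small and then $M$ large, so that $Ck\sqrt\zeta/\gamma^2\le\eta/4$. Inequality (3) proves the upper bound.

For the converse, condition on all priors and on the revealed labels. By independence, the posterior of each unrevealed label depends only on the priors of its own island. Any prediction on that island errs with at least the corresponding conditional Bayes probability. These probabilities have mean $e_m$, and omitting $L$ of them lowers their sum by at most $L$. $\square$

### A.7 Proof of Proposition 4

For $K=zz'$ we have $H_{ij}=z_iz_j/(n(1+\lambda))$. Put $v=\mathbb E[z(\bar x)f(x)]$, and let $r>0$ be the probability that two independent images have different attributes. By the law of large numbers and bounded convergence, the loss tends to
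$$\log\Big(1-r+r\,e^{-4t|v|^2/(1+\lambda)^2}\Big),$$
which is strictly decreasing in $|v|$.

Let $x^-$ be the cyclic predecessor of $x$. Then
$$s(x)=\mathbb E[z(\bar x)\mid x]=\tfrac23z(x)+\tfrac13z(x^-)$$
is nonzero and has the sign of $z(x)$. Finally,
$$|v|=|\mathbb E[s(x)f(x)]|\le\mathbb E|s(x)|,$$
with equality exactly when $z(x)f(x)$ is a constant unit vector. $\square$
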